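# A Shattering Dimension and Minimax Rates for Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In operator learning, the response to be predicted is an element of an infinite-dimensional function space. Covering numbers and uniform convergence do not characterize learnability in this setting, and Subedi and Tewari (2025) asked for a complexity measure that does. We answer this question for distribution-free agnostic learning with the squared loss and outputs in a Hilbert space. A bounded class is learnable from bounded labels if and only if its *directional fat-shattering dimension* is finite at every scale. The learner has to be improper. We also bound the excess risk in terms of the dimension, and show that the bound is tight in the worst case over classes, although individual classes can be learned faster. Finally, we determine the minimax excess risk of the Schatten $p$-ball of linear operators for every $p<\infty$. It is $n^{-1/2}$ for $p\le2$, $n^{-2/(p+2)}$ for $2\le p\le 3$, and $n^{-2/(2p-1)}$ for $p\ge3$. For all $p>2$ this improves polynomially on the known rate $n^{-1/p}$.

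## 1 Introduction

Many prediction tasks in the sciences have a function as their answer. One may want to map the coefficients of a differential equation to its solution, or today's pressure field to tomorrow's. The hypotheses are then operators between function spaces, and the error is usually measured by a squared Hilbert norm.

For real-valued regression, agnostic learnability is characterized by the fat-shattering dimension. The known proofs go through uniform convergence, and this route is closed for operators: a class can be learnable even though its empirical losses do not converge uniformly (Raman, Subedi and Tewari 2024b). In their survey, Subedi and Tewari (2025, Section 5.5) therefore pose the problem of finding a complexity measure that characterizes the learnability of operator classes. They suggest looking for a generalization of the fat-shattering dimension, which should also give tight bounds on the rate of convergence.

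We give such a dimension. Our starting point is the decomposition
$$\|f(x)-y\|^2=\|y\|^2-2\langle y,f(x)\rangle+\|f(x)\|^2 .\tag{1}$$
The middle term reads $f(x)$ in a single direction, which may change from one example to the next. The last term, which we call the *label-free component*, depends on all directions at once and can be arbitrarily more complex. We show that an improper learner never has to estimate it. What remains is the complexity of the one-directional readings, and this is what our dimension measures.

We then turn to rates. Here the basic test case is the Schatten $p$-ball of linear operators, for which the known upper and lower bounds differ by a polynomial factor. We show that neither is tight when $p>2$. The true rate changes its form at $p=3$. Beyond that point, even knowledge of the input distribution changes the minimax exponent.

### 1.1 Related work

The fat-shattering dimension was introduced by Kearns and Schapire (1994). Its role in agnostic regression was established by Bartlett, Long and Williamson (1996) and Alon et al. (1997). With finitely many outputs, a class is learnable exactly when each of its coordinate classes is (Raman, Subedi and Tewari 2024a). With infinitely many outputs, sufficient conditions have been given through vector contraction (Maurer 2016) and metric entropy (Park and Muandet 2023). These conditions imply uniform convergence and so cannot be necessary.

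For Schatten balls, the best known upper bound is $n^{-1/\max\{2,p\}}$. It is attained by empirical risk minimization (Tabaghi, de Hoop and Dokmanić 2019) and by online-to-batch conversion (Raman, Subedi and Tewari 2024b). The latter work proves that this rate is optimal online for $p\ge2$, and gives an agnostic batch lower bound of order $n^{-1/(p-1)}$. The same two exponents appear in the scalar bounds of Rakhlin, Sridharan and Tsybakov (2017).

Several of our techniques come from earlier work. Improper learners overcome the failure of uniform convergence in adversarially robust classification (Montasser, Hanneke and Srebro 2019). Lechner and Urner (2022) split the strategic loss into a classification part and a label-free part of possibly infinite complexity, and show that improper learnability needs only the first to be simple. Montasser (2026) and Hanneke and Shaeiri (2026) obtain optimal robust rates by bagging. From the latter we take the average over random half-samples, and the device of fixing a witness for each left-out example before taking a Rademacher average.

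Including the test input in the quadratic term goes back to Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002). Offset Rademacher complexities are due to Rakhlin and Sridharan (2014), who prove an online scalar analogue of our Theorem 1, and to Liang, Rakhlin and Sridharan (2015). Our lemmas on ridge regression use exchangeability and operator convexity in the manner of Mourtada and Rosasco (2022).

### 1.2 Overview of contributions

Section 2 fixes notation and defines the dimension. Our results are the following.

**A learner for every class.** We give an improper learner whose excess risk is bounded by an offset Rademacher complexity that charges the full Hilbert norm. Its leave-one-out regret is optimal for every class, up to a dilation of the label range (Theorem 1).

**Characterization of learnability.** A class is learnable if and only if its directional fat-shattering dimension is finite at every scale (Theorem 2). Proper learners do not suffice (Observation 1).

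**Rates from the dimension.** Dimension $\gamma^{-p}$ with $p>2$ gives the rate $n^{-1/p}$, and no better bound in terms of the dimension is possible (Theorem 3).

**Minimax rates for Schatten classes.** We determine the rate for every finite $p$, without logarithmic gaps (Theorem 4). We also determine it for proper learners and for learners that know the input distribution (Theorem 5).

The proofs are collected in the appendix.

## 2 Setup

### 2.1 Basic Notions for Regression in Hilbert Spaces

Let $\mathcal X$ be a measurable space with measurable singletons, and let $\mathcal W$ be a separable real Hilbert space. A *class* $\mathcal F$ is a nonempty set of measurable maps from $\mathcal X$ to the unit ball of $\mathcal W$. To avoid measurability issues, we assume that every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass.

For a distribution $P$ on $\mathcal X\times\mathcal W$, the loss of $f$ is $L(f)=\mathbb E_P\|f(x)-y\|^2$. A *learner* maps $n$ i.i.d. examples to a measurable function $\hat f:\mathcal X\to\mathcal W$, possibly at random. It is *proper* if always $\hat f\in\mathcal F$. The *minimax excess risk* at label radius $R$ is
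$$\mathcal E_n(\mathcal F,R)=\inf_{\text{learners}}\ \sup_{P:\ \|y\|\le R}\Big(\mathbb E\,L(\hat f)-\inf_{f\in\mathcal F}L(f)\Big).$$
We call $\mathcal F$ *learnable at radius $R$* if $\mathcal E_n(\mathcal F,R)\to0$, and *learnable* if this holds for every $R$.

A *leave-one-out rule* predicts each label $y_i$ of a sequence $(x_i,y_i)_{i\le n}$ by some $\hat y_i$, using all inputs and all other labels. Its regret is
$$\frac1n\sum_i\|\hat y_i-y_i\|^2-\inf_{f\in\mathcal F}\frac1n\sum_i\|f(x_i)-y_i\|^2 .$$
We write $\mathrm{Loo}_n(\mathcal F,R)$ for the minimax regret over sequences with $\|y_i\|\le R$. Throughout, $\sigma$ denotes a vector of independent uniform signs.

For classes of linear operators, $\mathcal X$ is the unit ball of a separable Hilbert space $\mathcal V$. Both spaces are then infinite-dimensional, with orthonormal bases $(e_j)$ of $\mathcal V$ and $(e'_j)$ of $\mathcal W$, indexed by any convenient countable set. We write $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$ and $\|A\|_p$ for the $\ell_p$ norm of the singular values of $A$. The *Schatten ball* is $\mathcal S_p=\{A:\|A\|_p\le1\}$.

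### 2.2 The Directional Fat-Shattering Dimension

**Definition 1.** A sequence $(x_i,u_i)_{i\le d}$ with $x_i\in\mathcal X$, $u_i\in\mathcal W$ and $\|u_i\|\le1$ is *$\gamma$-shattered* by $\mathcal F$ if there are reals $\theta_1,\dots,\theta_d$ with the following property. For every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathcal F$ satisfies
$$\sigma_i\big(\langle u_i,f_\sigma(x_i)\rangle-\theta_i\big)\ge\gamma\qquad\text{for all }i\le d.$$
The *directional fat-shattering dimension* $\mathrm{dfat}_\gamma(\mathcal F)$ is the supremum of the lengths of such sequences.

Equivalently, it is the fat-shattering dimension of the scalar class $\{(x,u)\mapsto\langle u,f(x)\rangle\}$. For $\mathcal W=\mathbb R$ it is the usual fat-shattering dimension.

### 2.3 Comparison with Alternative Complexity Measures

Using one direction for all inputs gives too small a measure.

**Example 1.** Let $\mathcal F$ consist of all linear operators of operator norm at most one. For each fixed unit vector $u$, the class $\{x\mapsto\langle u,Ax\rangle\}$ has fat-shattering dimension at most $\gamma^{-2}$. Yet $\mathcal F$ is not learnable (Raman, Subedi and Tewari 2024b). Our dimension detects this, because the pairs $(e_j,e'_j)$ are $1$-shattered.

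Using all directions at once, as covering numbers do, gives too large a measure.

**Example 2.** The constant maps into an infinite-dimensional unit ball have infinite covering numbers at scale $1/2$. Yet the sample mean learns them. If $d$ pairs are $\gamma$-shattered, then $\gamma d\le\mathbb E\|\sum_i\sigma_iu_i\|\le\sqrt d$, so $\mathrm{dfat}_\gamma\le\gamma^{-2}$.

## 3 Learnability with the Squared Loss

### 3.1 Warm up: The Label-Free Component and Proper Learning

The dimension does not control the last term of (1). That term alone can defeat every proper learner, and with it empirical risk minimization. Our example adapts constructions of Daniely and Shalev-Shwartz (2014) and Montasser, Hanneke and Srebro (2019).

**Observation 1.** *There is a class of linear operators of norm one with $\mathrm{dfat}_\gamma\le\gamma^{-2}$ for all $\gamma$, on which every proper learner has worst-case excess risk at least $1/2$ at every sample size. This holds even if all labels are zero and some member of the class has zero loss.*

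### 3.2 An Improper Learner

The label-free component can be evaluated exactly on any inputs we have, including the one on which we must predict. We therefore subsample the labels and keep all the inputs. Given $(x_i,y_i)_{i\le n}$ and $\sigma\in\{\pm1\}^n$, let $f_\sigma\in\mathcal F$ approximately minimize
$$\Phi_\sigma(f)=\sum_{i=1}^n\Big(\|f(x_i)\|^2-2(1+\sigma_i)\langle y_i,f(x_i)\rangle\Big),$$
and predict
$$\hat y_i=\mathbb E\,[\,f_\sigma(x_i)\mid\sigma_i=-1\,].\tag{2}$$
When $\sigma_i=-1$, the objective does not involve $y_i$, so this is a leave-one-out rule. Its regret is governed by the following quantity.

**Definition 2.** The *offset complexity* of $\mathcal F$ at level $\rho$ is
$$\mathrm{Off}_n(\mathcal F,\rho)=\sup\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\Big(2\sigma_i\langle g_i,f(x_i)-\mu(x_i)\rangle-\|f(x_i)-\mu(x_i)\|^2\Big).$$
The outer supremum is over $x_i\in\mathcal X$, vectors $g_i$ with $\|g_i\|\le\rho$, and $\mu$ in the convex hull of $\mathcal F$.

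**Theorem 1.** *For every class $\mathcal F$ and every $R>0$,*
$$\mathrm{Loo}_n(\mathcal F,R)\le\mathrm{Off}_n(\mathcal F,2R+1),\qquad \mathcal E_n(\mathcal F,R)\le\mathrm{Off}_{n+1}(\mathcal F,2R+1).$$
*For $R\ge1$ and every $N$,*
$$\mathrm{Loo}_n(\mathcal F,R)\ge\mathrm{Off}_n(\mathcal F,R-1),\qquad \mathcal E_n(\mathcal F,R)\ge\mathrm{Off}_N(\mathcal F,R-1)-(R-1)^2\frac nN .$$
*If $\mathcal F$ is convex and $R\ge2$, the two bounds on $\mathrm{Loo}_n$ are within a factor $25$.*

### 3.3 Necessary and Sufficient Conditions for Learnability

We call $\mathcal F$ *star-shaped around* $f_0\in\mathcal F$ if it contains the segment from $f_0$ to each of its members. Convex classes are star-shaped. So are classes of neural operators whose last layer can be scaled down to zero.

**Theorem 2.** *A class $\mathcal F$ is learnable if and only if $\mathrm{dfat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$. More precisely, there are absolute constants $c,C>0$ such that*
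$$\mathcal E_n(\mathcal F,R)\le C(R+1)\inf_{0<\alpha<1}\Big(\alpha+\frac1{\sqrt n}\int_\alpha^1\sqrt{\mathrm{dfat}_{c\gamma}(\mathcal F)\log(2/\gamma)}\,d\gamma\Big).$$
*Conversely, whenever $1\le d\le\mathrm{dfat}_\gamma(\mathcal F)$,*
$$\mathcal E_n(\mathcal F,1/\gamma)\ge1-\frac{n}{\gamma^2d}.$$
*If in addition $\mathcal F$ is star-shaped around $f_0$ and $\rho=\min\{1,R-\sup_x\|f_0(x)\|\}>0$, then*
$$\mathcal E_n(\mathcal F,R)\ge\rho^2\Big(\frac{\gamma^2}4-\frac nd\Big).$$
*For such classes, the dimension therefore characterizes learnability at each single radius $R>\sup_x\|f_0(x)\|$.*

The characterization is unchanged if the labels must be a deterministic function of the input, as when they come from a ground-truth operator outside $\mathcal F$.

For classes that are not star-shaped, learnability can depend on the radius. Theorem 1 still applies at a single radius, and it covers the following case, in which the dimension is infinite.

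**Observation 2.** *There is a class that is learnable at radius $1$ and not at radius $200$.*

## 4 Rates in terms of the dimension

Under polynomial growth, the dimension gives the exact worst-case rate.

**Theorem 3.** *Let $p>2$.*

1. *If $\mathrm{dfat}_\gamma(\mathcal F)\le K\gamma^{-p}$ for all $\gamma>0$, then $\mathcal E_n(\mathcal F,R)\le C_{p,K}(R+1)\,n^{-1/p}$.*
2. *There is a class with $\mathrm{dfat}_\gamma=\lfloor\gamma^{-p}\rfloor$ for all $\gamma$ and $\mathcal E_n(\mathcal F,1)\ge(2n)^{-1/p}-2^{-n}$ for all $n$.*
3. *The Schatten ball also has $\mathrm{dfat}_\gamma(\mathcal S_p)=\lfloor\gamma^{-p}\rfloor$ for all $\gamma$.*

We show next that $\mathcal S_p$ can be learned polynomially faster than the class in part 2. Thus two classes with the same dimension at every scale can have different minimax exponents.

## 5 Learning Schatten classes

**Theorem 4.** *For $1\le p<\infty$, with constants depending only on $p$,*
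$$\mathcal E_n(\mathcal S_p,1)\asymp\begin{cases}n^{-1/2}&1\le p\le2,\\ n^{-2/(p+2)}&2\le p\le3,\\ n^{-2/(2p-1)}&p\ge3.\end{cases}$$
*The upper bound is attained by a learner that outputs a linear operator of finite rank.*

For $p\le2$, ridge regression suffices. For $p>2$, split the sample into three blocks of size $m=\lfloor n/3\rfloor$ and set
$$a=\max\{1+p/2,\ p-1/2\},\qquad\varepsilon=m^{-1/a},\qquad\lambda=\varepsilon^{p/2}.$$
For each integer $k\ge0$ with $h_k:=2^{-k}\lambda\ge\varepsilon^p$, set
$$\lambda_k=\max\{h_k,1/m\},\qquad w_k=c_p\,\varepsilon^{-1}h_k^{2/p-1}\lambda_k,$$
where $c_p>0$ is a small constant. The learner has three steps.

1. On the first block, compute the minimizer $\hat B$ of $\sum_i\|Bx_i-y_i\|^2+\lambda(m+1)\|B\|_2^2$.
2. On the second block, compute $\hat\Sigma=\frac1m\sum_i x_i\otimes x_i$.
3. On the third block, compute $\hat D=\frac1m\sum_i(y_i-\hat Bx_i)\otimes x_i$, and output
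$$\hat A=\hat B+\hat D\sum_kw_k(\hat\Sigma+\lambda_k)^{-1}.\tag{3}$$

The correction in (3) fits the residuals, with small weight, in directions that are too rare to be estimated accurately. An operator in $\mathcal S_p$ can profit from many rare directions at once. Whenever it does, the correction gains at least as much, up to $O(\varepsilon)$, on the few that have appeared in the sample.

The lower bound for $p>3$ limits this gain by hiding the rare inputs among frequent inputs whose labels are pure noise. After seeing an input once, the learner cannot tell which kind it is. This argument needs the input distribution to be unknown, and our last result shows that this is essential.

**Theorem 5.** *Let $2\le p<\infty$, and consider $\mathcal S_p$ at label radius $1$.*

1. *For learners that are given the marginal distribution of $x$, the minimax excess risk is of order $n^{-1/\max\{1+p/2,\ p-1\}}$.*
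2. *Every proper learner has worst-case excess risk at least $\frac12(16n)^{-1/p}$.*

So the previously known upper bound is tight for proper learners. The previously known lower bound is tight for $p\ge4$ when the marginal is known.

## 6 Conclusion

The directional fat-shattering dimension characterizes distribution-free agnostic learnability of Hilbert-valued classes under the squared loss. It gives the optimal worst-case rate when it grows like $\gamma^{-p}$ with $p>2$. The Schatten balls show that it does not determine the rate of each individual class. Our results do not cover general Banach norms or restricted families of input distributions. For a class that is not star-shaped and a single fixed label radius, our necessary and sufficient conditions match only up to a dilation of that radius.

## Appendix A. Facts about scalar classes

Let $\mathcal G$ be a class of $[-1,1]$-valued functions with fat-shattering dimension $\mathrm{fat}_\gamma$. Fix points $z_1,\dots,z_n$, and let $\mathcal N(\gamma)$ be the covering number of $\mathcal G$ in the empirical $L_2$ metric. We use three published results, for $0<\alpha,\gamma<1$ and absolute constants $c,C$.

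- **(F1)** $\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(z_i)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma$. This is Dudley's bound; see Srebro, Sridharan and Tewari (2010).
- **(F2)** $\log\mathcal N(\gamma)\le C\,\mathrm{fat}_{c\gamma}\log(2/\gamma)$ (Mendelson and Vershynin 2003).
- **(F3)** If $\mathrm{fat}_t\le Kt^{-p}$ for all $t>0$, then $\log\mathcal N(\gamma)\le C_{p,K}\gamma^{-p}$ (Rudelson and Vershynin 2006).

Averaging Definition 1 over $\sigma$ shows that every $\gamma$-shattered sequence satisfies
$$\gamma d\le\mathbb E\sum_{i\le d}\sigma_i\langle u_i,f_\sigma(x_i)\rangle.\tag{4}$$

## Appendix B. Proofs for Sections 3 and 4

**Proof of Observation 1.** Partition $\mathbb N$ into blocks $J_k$ of size $2k$, for $k\ge1$. Let $I$ range over the $k$-element subsets of $J_k$, for all $k$. Define $A_Ie_j=0$ for $j\in I$ and $A_Ie_j=e'_{I,j}$ otherwise.

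These operators have norm one and mutually orthogonal ranges. Hence $\sum_I\langle u,A_Ix\rangle^2\le1$ whenever $\|u\|,\|x\|\le1$. By (4),
$$\gamma d\le\mathbb E\Big(\sum_I\Big(\sum_i\sigma_i\langle u_i,A_Ix_i\rangle\Big)^2\Big)^{1/2}\le\sqrt d ,$$
so $\mathrm{dfat}_\gamma\le\gamma^{-2}$.

Now draw a $k$-element set $I^*\subset J_k$ uniformly. Let $x$ be uniform on $\{e_j:j\in I^*\}$ and let $y=0$. Then $L(A_I)=1-|I\cap I^*|/k$. Given the sample, each unseen index lies in $I^*$ with probability at most $1/2$. So a proper learner has expected loss at least $1/2-n/k$, while $L(A_{I^*})=0$. Let $k\to\infty$. ∎

The next lemma gives most of our general lower bounds.

**Lemma 1.** *For $i\le N$, let $x_i\in\mathcal X$ and $m_i,g_i\in\mathcal W$ satisfy $\|g_i\|\le\rho$ and $\|m_i\|+\rho\le R$. Put*
$$\Delta=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\Big(2\sigma_i\langle g_i,f(x_i)-m_i\rangle-\|f(x_i)-m_i\|^2\Big).$$
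*Then $\mathrm{Loo}_N(\mathcal F,R)\ge\Delta$ and $\mathcal E_n(\mathcal F,R)\ge\Delta-\rho^2n/N$. The second bound also holds for learners that know the marginal.*

**Proof.** Let $y_i=m_i+\sigma_ig_i$ and $v=\frac1N\sum_i\|g_i\|^2$. The best average loss in $\mathcal F$ has expectation $v-\Delta$. Any prediction that is independent of $\sigma_i$ has expected loss at least $\|g_i\|^2$ on example $i$. This proves the first bound.

For the second, generate each example by drawing an index uniformly from $\{1,\dots,N\}$. The marginal does not depend on $\sigma$. Index $i$ occurs in the sample with probability at most $n/N$. Given that it does not occur, $\hat f$ is independent of $\sigma_i$. So $\mathbb EL(\hat f)\ge v-\rho^2n/N$. ∎

**Proof of Theorem 1.** Fix $\tau>0$. Let $f_\sigma$ be the first member of the countable subclass that minimizes $\Phi_\sigma$ up to $\tau$. This choice depends only on the function $\Phi_\sigma$, so (2) does not depend on $y_i$. Put
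$$\mu=\mathbb Ef_\sigma,\qquad\mu_i=\mu(x_i),\qquad\delta_i=\mathbb E\,\sigma_if_\sigma(x_i),\qquad v_i=\mathbb E\|f_\sigma(x_i)-\mu_i\|^2.$$
Then $\hat y_i=\mu_i-\delta_i$. For any fixed $f\in\mathcal F$, averaging $\Phi_\sigma(f_\sigma)\le\Phi_\sigma(f)+\tau$ over $\sigma$ gives
$$\sum_i\big(\|\mu_i\|^2+v_i-2\langle y_i,\mu_i+\delta_i\rangle\big)\le\sum_i\big(\|f(x_i)\|^2-2\langle y_i,f(x_i)\rangle\big)+\tau .$$
Consequently,
$$\begin{aligned}
\sum_i\big(\|\hat y_i-y_i\|^2-\|f(x_i)-y_i\|^2\big)
&\le\tau+\sum_i\big(\|\mu_i-\delta_i\|^2-\|\mu_i\|^2+4\langle y_i,\delta_i\rangle-v_i\big)\\
&=\tau+\sum_i\big(2\langle g_i,\delta_i\rangle-v_i\big),
\end{aligned}$$
where $g_i=2y_i-(\mu_i+\hat y_i)/2$. These vectors have norm at most $2R+1$ and do not depend on $\sigma$. The last sum equals
$$\mathbb E\sum_i\Big(2\sigma_i\langle g_i,f_\sigma(x_i)-\mu_i\rangle-\|f_\sigma(x_i)-\mu_i\|^2\Big),$$
which is at most $n\,\mathrm{Off}_n(\mathcal F,2R+1)$. Letting $\tau\to0$ proves the first bound.

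To obtain a learner from $n$ examples, insert the test input at each of the $n+1$ possible positions, apply (2) at that position, and average the predictions. By convexity and exchangeability, the expected loss is at most the expected average leave-one-out loss on $n+1$ i.i.d. examples. For every $f\in\mathcal F$, this is at most $L(f)+\mathrm{Off}_{n+1}(\mathcal F,2R+1)+\tau$.

The lower bounds follow from Lemma 1 with $m_i=\mu(x_i)$ and $\rho=R-1$.

Finally, let $\mathcal F$ be convex and $t\ge1$. Replacing $f$ by $\mu+(f-\mu)/t\in\mathcal F$ shows that $\mathrm{Off}_n(\mathcal F,t\rho)\le t^2\,\mathrm{Off}_n(\mathcal F,\rho)$. For $R\ge2$ we have $(2R+1)/(R-1)\le5$. ∎

**Proof of Theorem 2.** Drop the squared norms in Definition 2. The remaining terms that involve $\mu$ have mean zero and do not depend on $f$. Hence
$$\mathrm{Off}_n(\mathcal F,\rho)\le2\rho\sup_{x_i,\ \|u_i\|\le1}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_i\langle u_i,f(x_i)\rangle.\tag{5}$$
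Theorem 1, (F1) and (F2) now give the upper bound. It tends to zero if the dimension is finite at every scale.

Let $(x_i,u_i)_{i\le d}$ be $\gamma$-shattered, so that $\gamma\le1$. Apply Lemma 1 with $m_i=0$ and $g_i=u_i/\gamma$. By (4), $\Delta\ge2-1=1$, which gives the first lower bound.

In the star-shaped case take $m_i=f_0(x_i)$ and $g_i=\rho u_i$. Evaluate the supremum at $f_0+t(f_\sigma-f_0)$ with $t=\rho\gamma/4$. This gives $\Delta\ge2t\rho\gamma-4t^2=\rho^2\gamma^2/4$. If the dimension is infinite at scale $\gamma$, letting $d\to\infty$ in either bound rules out learnability.

To justify the remark on deterministic labels, suppose $k$ of the shattered pairs share one input. Then (4), applied to these pairs, gives $\gamma k\le\sqrt k$. So a subsequence of length at least $\gamma^2d$ has distinct inputs. For that subsequence, the distributions in Lemma 1 have deterministic labels. ∎

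**Proof of Observation 2.** Let $\mathcal X=\mathbb N$. For finite $I\subset\mathbb N$, put
$$f_I(x)=\mathbf 1[x\in I]\,(e'_I/2+e'_0/100).$$
The direction $e'_0$ shows that $\mathrm{dfat}_{1/200}=\infty$. By Theorem 2, the class is not learnable at radius $200$.

By Theorem 1, it remains to show that $\mathrm{Off}_n(\mathcal F,3)\to0$. Write $\mu=\sum_I\pi_If_I$, and discard the linear terms in $\mu$ as before. If $\pi_I\le1/2$ and $x_i\in I$, then $\|f_I(x_i)-\mu(x_i)\|^2\ge1/16$. This exceeds $2|\langle g_i,e'_0\rangle|/100$. So for such $I$ the sum in Definition 2 is at most
$$Z_I=\sum_i\sigma_i\mathbf 1[x_i\in I]\langle g_i,e'_I\rangle,$$
and $\mathbb E\sup_I|Z_I|\le(\sum_I\mathbb EZ_I^2)^{1/2}\le3\sqrt n$. At most one $I$ has $\pi_I>1/2$, and it adds at most $6\sqrt n$ to the expected supremum. Thus $\mathrm{Off}_n(\mathcal F,3)\le9/\sqrt n$. ∎

**Proof of Theorem 3.** Part 1 follows from Theorem 1, (5), (F3) and (F1) with $\alpha=(n+1)^{-1/p}$.

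For part 2, let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_2^d$ for $d\ge1$. For $z\in\mathbb F_2^d$, let $f_{d,z}(x)=d^{-1/p}(-1)^{z\cdot x}e'_1$ on $\mathbb F_2^d$, and let it vanish elsewhere.

Put $d_0=\lfloor\gamma^{-p}\rfloor$. The standard basis of $\mathbb F_2^{d_0}$ is $\gamma$-shattered in direction $e'_1$. Conversely, there are $2^{d_0+1}-2$ functions with $d\le d_0$. All others have norm less than $\gamma$ everywhere, so together they realize at most one sign pattern. Hence the dimension is exactly $d_0$.

Now take $d=2n$, draw $z$ uniformly, let $x$ be uniform on $\mathbb F_2^d$, and let $y=(-1)^{z\cdot x}e'_1$. With probability at least $1-2^{-n}$, the test input is outside the span of the training inputs, and its label is then a uniform sign given the sample. So $\mathbb EL(\hat f)\ge1-2^{-n}$, while $L(f_{d,z})=(1-d^{-1/p})^2\le1-d^{-1/p}$.

For part 3, the operators $\gamma\sum_{j\le d_0}\sigma_je'_j\otimes e_j$ shatter $d_0$ pairs. Conversely, given $d$ shattered pairs, let $Z=\sum_i\sigma_iu_i\otimes x_i$. By (4), Schatten duality and Hölder's inequality,
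$$\gamma d\le\mathbb E\|Z\|_{p/(p-1)}\le\mathbb E\,\|Z\|_1^{1-2/p}\|Z\|_2^{2/p}\le d^{1-2/p}d^{1/p}.$$
So $d\le\gamma^{-p}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Three lemmas

Fix $P$ with $\|x\|,\|y\|\le1$, and let $\Sigma=\mathbb E\,x\otimes x$. Let $s_j>0$ be its nonzero eigenvalues, with orthonormal eigenvectors $v_j$. Then $\sum_js_j\le1$, and the functions $\xi_j(x)=\langle x,v_j\rangle/\sqrt{s_j}$ are orthonormal in $L_2(P)$.

Put $b_j=\mathbb E[\xi_j(x)y]$. Bessel's inequality gives $\sum_j\|b_j\|^2\le1$. Every bounded operator $A$ satisfies
$$L(A)=L_0+\sum_j\|\sqrt{s_j}Av_j-b_j\|^2,\qquad L_0=\mathbb E\|y\|^2-\sum_j\|b_j\|^2.\tag{6}$$

The first lemma says what fraction of each $\|b_j\|^2$ a learner needs to recover in order to compete with $\mathcal S_p$.

**Lemma 2.** *Let $p\ge2$, $\varepsilon\in(0,1]$ and $K\ge1$. Suppose that $\psi_j\in(0,1]$, and that $(1-\psi_j)/\psi_j\le K\varepsilon s_j^{-2/p}$ whenever $s_j>\varepsilon^p$. Then for every $A\in\mathcal S_p$,*
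$$L_0+\sum_j(1-\psi_j)\|b_j\|^2\le L(A)+(K+1)\varepsilon .$$

**Proof.** Let $\theta_j=(1-\varepsilon)(1-\psi_j)$. Replacing $1-\psi_j$ by $\theta_j$ lowers the left side by at most $\varepsilon$.

We have $\theta_j/(1-\theta_j)\le K\varepsilon s_j^{-2/p}$ for every $j$. For $s_j>\varepsilon^p$ this follows from the hypothesis. Otherwise it follows from $\theta_j/(1-\theta_j)\le1/\varepsilon$.

Convexity gives $\theta\|b\|^2\le\|b-z\|^2+\frac\theta{1-\theta}\|z\|^2$ for $0\le\theta<1$. Taking $z=\sqrt{s_j}Av_j$ and using (6),
$$L_0+\sum_j\theta_j\|b_j\|^2\le L(A)+K\varepsilon\sum_js_j^{1-2/p}\|Av_j\|^2 .$$
By Jensen's inequality, $\sum_j\|Av_j\|^p\le\sum_j\langle v_j,(A^*A)^{p/2}v_j\rangle\le1$. By Hölder's inequality, the last sum in the display is therefore at most $1$. ∎

**Lemma 3.** *Let $0<\lambda\le1$ and $\kappa=\lambda(m+1)\ge1$. Let $\hat B$ minimize $\sum_{i\le m}\|Bx_i-y_i\|^2+\kappa\|B\|_2^2$, and put $L_\lambda(B)=L(B)+\lambda\|B\|_2^2$. Then $\mathbb EL(\hat B)\le4$ and $\mathbb EL_\lambda(\hat B)\le\min_BL_\lambda(B)+5/\kappa$.*

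**Proof.** Add an independent example $(x,y)$. Let $\hat B_+$ be the minimizer on all $m+1$ examples, with the same $\kappa$, and let $r=y-\hat B_+x$. By exchangeability and the optimality of $\hat B_+$,
$$M:=\mathbb E\big[\|r\|^2+\lambda\|\hat B_+\|_2^2\big]\le\min_BL_\lambda(B)\le1 .$$
With $H=\kappa+\sum_{i\le m}x_i\otimes x_i$, the normal equations give $\hat B_+-\hat B=r\otimes H^{-1}x$. Hence
$$\|y-\hat Bx\|\le(1+1/\kappa)\|r\|,\qquad\|\hat B\|_2\le\|\hat B_+\|_2+\|r\|/\kappa .$$
The first inequality gives $\mathbb EL(\hat B)\le4$. Squaring both, and using $2\lambda\|\hat B_+\|_2\|r\|\le\lambda\|\hat B_+\|_2^2+\|r\|^2$, gives $\mathbb EL_\lambda(\hat B)\le M+5M/\kappa$. ∎

**Lemma 4.** *Let $\hat\Sigma=\frac1m\sum_{i\le m}x_i\otimes x_i$, let $t\ge1/m$, and let $G=(\hat\Sigma+t)^{-1}$. Then $(\Sigma+t)^{-1}\preceq\mathbb EG\preceq t^{-1}$ and $\mathbb E[G\Sigma G]\preceq4\,\mathbb EG$.*

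**Proof.** The quantity $\langle v,Gv\rangle=\sup_z\big(2\langle v,z\rangle-\langle z,(\hat\Sigma+t)z\rangle\big)$ is convex in $\hat\Sigma$, which gives the first inequality. The second is immediate.

For the third, add an independent input $x$, and put $\hat\Sigma_+=\hat\Sigma+\frac1mx\otimes x$ and $G_+=(\hat\Sigma_++t)^{-1}$. Then $Gx=(1+\langle x,Gx\rangle/m)\,G_+x$, and the scalar factor lies in $[1,2]$. Since $G_+$ is symmetric in the $m+1$ inputs,
$$\mathbb E\langle v,Gx\rangle^2\le4\,\mathbb E\langle G_+v,x\rangle^2=\frac{4m}{m+1}\mathbb E\langle G_+v,\hat\Sigma_+G_+v\rangle\le4\,\mathbb E\langle v,G_+v\rangle\le4\,\mathbb E\langle v,Gv\rangle .\qquad∎$$

### C.2 Proof of Theorem 4: the upper bound

For $p\le2$, every $A\in\mathcal S_p$ has $\|A\|_2\le1$. Lemma 3 with $m=n$ and $\lambda=(n+1)^{-1/2}$ gives excess risk at most $6/\sqrt{n+1}$.

Now let $p>2$ and $n\ge3$; for smaller $n$ the zero operator suffices. Below, $C$ denotes constants that depend only on $p$. Recall that $m=\varepsilon^{-a}$.

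*Step 1: the weights.* We show that $c_p$ can be chosen so that
$$\sum_kw_k\le\frac14,\qquad\sum_k\frac{w_k}{\sqrt{\lambda_km}}\le C\sqrt\varepsilon .\tag{7}$$
The $h_k$ form a geometric sequence in $[\varepsilon^p,\varepsilon^{p/2}]$. Since $p>2$ and $a\ge p-1/2$,
$$U:=\frac1{\varepsilon m}\sum_kh_k^{2/p-1}\le C\varepsilon^{a+1-p}\le C\sqrt\varepsilon .$$
Hence $\sum_kw_k\le c_p\big(\varepsilon^{-1}\sum_kh_k^{2/p}+U\big)\le Cc_p$, which is at most $1/4$ for small $c_p$. Likewise,
$$\sum_k\frac{w_k}{\sqrt{\lambda_km}}\le c_p(U'+U),\qquad U':=\varepsilon^{a/2-1}\sum_kh_k^{2/p-1/2}.$$
If $p\le3$, the exponent $2/p-1/2$ is positive, so $U'\le C\varepsilon^{a/2-p/4}=C\sqrt\varepsilon$. If $p>3$, then $h_k\ge\varepsilon^p$ gives $h_k^{2/p-1/2}\le h_k^{1/(2p)}\varepsilon^{(3-p)/2}$. So $U'\le C\varepsilon^{a/2-1+1/4+(3-p)/2}=C\sqrt\varepsilon$. This proves (7).

*Step 2: the correction.* Condition on the first block. Put
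$$D=\mathbb E\,(y-\hat Bx)\otimes x,\qquad r_j=b_j-\sqrt{s_j}\hat Bv_j,$$
so that $Dv_j=\sqrt{s_j}\,r_j$. Also put
$$G_k=(\hat\Sigma+\lambda_k)^{-1},\qquad T=\sum_kw_kG_k,\qquad Q_k=\operatorname{tr}(D\,\mathbb E[G_k]\,D^*).$$
The estimate $\hat D$ has mean $D$ and is independent of $T$. Expanding the square gives
$$\mathbb EL(\hat A)=L(\hat B)-2\sum_kw_kQ_k+\mathbb E\|DT\Sigma^{1/2}\|_2^2+\mathbb E\|(\hat D-D)T\Sigma^{1/2}\|_2^2 .$$
By Cauchy–Schwarz, Lemma 4 and (7), the third term is at most
$$\Big(\sum_kw_k\Big)\sum_kw_k\,\mathbb E\|DG_k\Sigma^{1/2}\|_2^2\le\sum_kw_kQ_k .$$
For the fourth term, $\hat D$ is an average of $m$ independent operators, so Lemma 4 gives
$$\mathbb E\|(\hat D-D)G_k\Sigma^{1/2}\|_2^2\le\frac1m\mathbb E\Big[\|y-\hat Bx\|^2\big\langle x,\mathbb E[G_k\Sigma G_k]\,x\big\rangle\Big]\le\frac{4L(\hat B)}{\lambda_km}.$$
By Minkowski's inequality and (7), the fourth term is at most $C\varepsilon L(\hat B)$.

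Lemma 4 also gives $Q_k\ge\sum_j\frac{s_j}{s_j+\lambda_k}\|r_j\|^2$. Define $\varphi_j=\sum_kw_k\frac{s_j}{s_j+\lambda_k}\in(0,1/4]$. Using (6) for $L(\hat B)$, we obtain
$$\mathbb EL(\hat A)\le L_0+\sum_j(1-\varphi_j)\|r_j\|^2+C\varepsilon L(\hat B).\tag{8}$$

*Step 3: the ridge estimate.* Let $t_j=s_j/(s_j+\lambda)$ and $z_j=\sqrt{s_j}\hat Bv_j-t_jb_j$. Completing the square in (6) shows that
$$\min_BL_\lambda(B)=L_0+\sum_j(1-t_j)\|b_j\|^2,\qquad L_\lambda(\hat B)-\min_BL_\lambda(B)\ge\sum_j\frac{\|z_j\|^2}{t_j}.$$
Here $\kappa=\lambda(m+1)\ge\varepsilon^{p/2-a}\ge1/\varepsilon$. By Lemma 3, $\mathbb E\sum_j\|z_j\|^2/t_j\le5\varepsilon$.

Since $r_j=(1-t_j)b_j-z_j$, convexity gives $\|r_j\|^2\le(1-t_j)\|b_j\|^2+\|z_j\|^2/t_j$. Averaging (8) over the first block yields
$$\mathbb EL(\hat A)\le L_0+\sum_j(1-\psi_j)\|b_j\|^2+C\varepsilon,\qquad1-\psi_j:=(1-\varphi_j)(1-t_j).$$

*Step 4: comparison with the class.* We check the hypothesis of Lemma 2. If $s_j\ge\lambda$, then $\psi_j\ge t_j$, and
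$$\frac{1-\psi_j}{\psi_j}\le\frac\lambda{s_j}\le\Big(\frac\lambda{s_j}\Big)^{2/p}=\varepsilon s_j^{-2/p}.$$
If $\varepsilon^p<s_j<\lambda$, choose $k$ with $h_k/2<s_j\le h_k$. This index occurs in (3), and
$$\psi_j\ge\varphi_j\ge w_k\frac{h_k/2}{2\lambda_k}\ge\frac{c_p}{4\varepsilon}s_j^{2/p}.$$
So Lemma 2 applies with $K=\max\{1,4/c_p\}$. The excess risk is at most $C\varepsilon\le Cn^{-1/a}$. ∎

### C.3 Proof of Theorem 4: the lower bounds

*The rates $n^{-1/2}$ and $n^{-2/(p+2)}$.* This part is a standard application of Assouad's method. Let
$$\bar p=\max\{p,2\},\qquad N=\lceil(2n)^{\bar p/(\bar p+2)}\rceil,\qquad\gamma=N^{-1/\bar p}.$$
Put $u_j=e'_j$ if $p\ge2$, and $u_j=e'_1$ otherwise. In both cases $A_\sigma=\gamma\sum_{j\le N}\sigma_ju_j\otimes e_j$ lies in $\mathcal S_p$.

Let $x$ be uniform on $e_1,\dots,e_N$. Given $x=e_j$, let $y\in\{\pm u_j\}$ have mean $\gamma\sigma_ju_j$. The excess risk is then $\frac1N\sum_j\|\hat f(e_j)-\gamma\sigma_ju_j\|^2$.

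Fix all signs except $\sigma_j$, and let $q_\pm$ be the two resulting probability mass functions of the sample. Their affinity satisfies
$$\sum\sqrt{q_+q_-}\ge(1-\gamma^2/N)^n\ge1/2.$$
Minimizing over the prediction for each sample, and then applying Cauchy–Schwarz, the $j$-th term has average at least
$$\gamma^2\sum\frac{2q_+q_-}{q_++q_-}\ge\gamma^2\Big(\sum\sqrt{q_+q_-}\Big)^2\ge\frac{\gamma^2}4 .$$
So the minimax excess risk is at least $\gamma^2/4\asymp n^{-2/(\bar p+2)}$, even when the marginal is known.

*The rate $n^{-2/(2p-1)}$.* Let
$$N=\lceil(8n)^{2p/(2p-1)}\rceil,\qquad\gamma=N^{-1/p},\qquad\pi=2n/N .$$
Then $\pi\le1/4$ and $\pi^2\le\gamma/16$. Independently for each $j\le N$, choose a weight $\nu_j$ and a label distribution as follows.

- With probability $\pi$, the index is *frequent*. Then $\nu_j=1$, and the label of $e_j$ is uniform on $\{\pm e'_j\}$.
- Otherwise it is *rare*. Then $\nu_j=\pi$, and the label of $e_j$ is always $\sigma_je'_j$ for a uniform sign $\sigma_j$.

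Let $\nu=\sum_j\nu_j$, and let $P$ give mass $\nu_j/\nu$ to $e_j$. We have $\nu\ge2n$ always and $\mathbb E\nu\le4n$. Writing $\eta_j=\mathbb E_P[y\mid x=e_j]$, every predictor satisfies
$$\nu\,(1-L(f))=\sum_j\nu_j\big(2\langle\eta_j,f(e_j)\rangle-\|f(e_j)\|^2\big).\tag{9}$$
The operator $A=\gamma\sum_{j\text{ rare}}\sigma_je'_j\otimes e_j$ lies in $\mathcal S_p$, and
$$\mathbb E\big[\nu(1-L(A))\big]=N(1-\pi)\pi(2\gamma-\gamma^2)\ge n\gamma.\tag{10}$$

Consider a learner with worst-case excess risk $\beta\ge0$ at sample size $n$. Draw a Poisson$(\nu)$ number of examples from $P$. Let $\hat f$ be the learner's output on the first $n$ of them, or $\hat f=0$ if there are fewer than $n$. Given $P$, the second case has probability at most $e^{-n/4}$ by the Chernoff bound. Therefore
$$\mathbb E\big[\nu(L(\hat f)-L(A))\big]\le4n(\beta+e^{-n/4}).\tag{11}$$

Let $O_j$ be the pair that counts the examples equal to $(e_j,e'_j)$ and to $(e_j,-e'_j)$. By Poisson splitting, the triples $(\nu_j,\eta_j,O_j)$ are independent over $j$. Given the counts, the order of the examples is uniform. So $\hat f$ is a function of the counts and of independent randomness. Condition on these and maximize over the value $\hat f(e_j)$. This shows that the $j$-th term of (9) has expectation at most
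$$\sum_o\frac{\big\|\mathbb E\big[\nu_j\eta_j\mathbf 1[O_j=o]\big]\big\|^2}{\mathbb E\big[\nu_j\mathbf 1[O_j=o]\big]} .$$

The numerator vanishes for $o=(0,0)$ by symmetry. It also vanishes when both counts are positive, because $j$ is then frequent and $\eta_j=0$.

For $o=(k,0)$ or $(0,k)$ with $k\ge1$, only the rare case contributes to the numerator, which is at most $(\pi^{k+1}/(2\,k!))^2$. The frequent case alone contributes $\pi e^{-1}2^{-k}/k!$ to the denominator. The sum is thus at most
$$\frac{e\pi}2\sum_{k\ge1}\frac{(2\pi^2)^k}{k!}\le4\pi^3 .$$
Summing over $j$ gives
$$\mathbb E\big[\nu(1-L(\hat f))\big]\le4N\pi^3=8n\pi^2\le n\gamma/2.$$
Together with (10) and (11), this yields $\beta\ge\gamma/8-e^{-n/4}$. Since $\gamma\asymp n^{-2/(2p-1)}$, the claim follows for large $n$. For the remaining $n$, the first lower bound is positive, so it suffices to adjust the constant. ∎

### C.4 Proof of Theorem 5

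*Part 1, upper bound.* Let $\varepsilon=n^{-1/\max\{1+p/2,\ p-1\}}$. A learner that knows the marginal knows $s_j$ and $\xi_j$. It outputs
$$\hat f=\sum_j\psi_j\hat b_j\xi_j,\qquad\hat b_j=\frac1n\sum_i\xi_j(x_i)y_i,\qquad\psi_j=\min\{1,\sqrt{\varepsilon ns_j}\}.$$
Each $\hat b_j$ is unbiased, with $\mathbb E\|\hat b_j-b_j\|^2\le1/n$, and $\sum_j\psi_j^2/n\le\varepsilon$. So the series converges in $L_2(P)$ almost surely, and
$$\mathbb EL(\hat f)\le L_0+\sum_j(1-\psi_j)\|b_j\|^2+\varepsilon .$$

We apply Lemma 2 with $K=1$. Its hypothesis is trivial when $\psi_j=1$. Otherwise it suffices that $\sqrt{\varepsilon ns}\ge s^{2/p}/\varepsilon$ for $\varepsilon^p\le s\le1/(\varepsilon n)$. Both sides are powers of $s$, so we only need to check the endpoints. These give the conditions $n\ge\varepsilon^{1-p}$ and $n\ge\varepsilon^{-1-p/2}$, and both hold. The excess risk is at most $3\varepsilon$.

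*Part 1, lower bound.* The bound $n^{-2/(p+2)}$ in C.3 holds for a known marginal. For the other exponent, apply Lemma 1 with $x_j=e_j$, $m_j=0$, $g_j=e'_j$ and $N=\lceil(2n)^{p/(p-1)}\rceil$. The operators $N^{-1/p}\sum_j\sigma_je'_j\otimes e_j$ show that $\Delta\ge N^{-1/p}$. So the excess risk is at least
$$N^{-1/p}-n/N\ge\tfrac12N^{-1/p}\asymp n^{-1/(p-1)}.$$

*Part 2.* Use the same distributions with $N=16n$. The best loss in the class is at most $1-N^{-1/p}$. Let $\hat A\in\mathcal S_p$ be the output of a proper learner. Unseen indices contribute nothing to its expected correlation with the labels. As in the proof of Lemma 2, $\sum_j\|\hat Ae_j\|^p\le1$. Hölder's inequality then gives
$$\mathbb E\big[1-L(\hat A)\big]\le\frac2N\,\mathbb E\sum_{j\text{ seen}}\|\hat Ae_j\|\le\frac{2n^{1-1/p}}N\le\frac12N^{-1/p}.$$
The excess risk is therefore at least $\frac12(16n)^{-1/p}$. ∎
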